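# CONSERVATIVE CONFIDENCE INTERVALS FOR A MEAN: OPTIMAL LENGTH AT REGULAR FINITE-VARIANCE POINTS OF AN ARBITRARY CLASS

Claude

*Autonomous unpublished manuscript*

A confidence interval for the mean is conservative over a class of distributions if its coverage is at least $1-\alpha$ for every member of the class and every sample size. For distributions on $[0,1]$, Romano and Wolf showed that the smallest attainable length is asymptotically that of the normal interval. We solve the same problem for a general class. Given $\alpha<1/2$ and any class of distributions with finite means, we construct one conservative interval that is asymptotically shortest, in their sense, at every regular point with finite positive variance. Regularity is an interior point condition. It holds throughout the class on $[0,1]$, and in a central moment class wherever the bound is strict. The optimal half-length is the value of a problem with one biased normal observation, and it can exceed the normal half-length in constant or in order. Under a variance bound $B>\sigma^2$, we find the ratio $B/\sigma^2$ up to which the normal length is attainable. Under a bound $B$ on the $p$th absolute central moment $m_p$, with $1<p<2$ and $\alpha\le1/3$, the optimal half-length is $(B-m_p)^{1/p}\{n^{-1}\log(1/(2\alpha))\}^{1-1/p}$ at every nondegenerate distribution with $m_p<B$, even if its variance is infinite.

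*Key words and phrases.* Confidence intervals, contamination, efficiency, heavy tails.

## 1. Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from an unknown member of a class $\mathbf F$ of distributions on the line with finite means. Write $\mu(F)$ and $\sigma^2(F)$ for the mean and variance of $F$. Throughout, $0<\alpha<1/2$, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$. A sequence of intervals $I_n$ is *conservative* if

$$P_G\{\mu(G)\in I_n\}\ge 1-\alpha\qquad\text{for all } G\in\mathbf F\text{ and all }n.$$

Let $D_n$ be half the length of $I_n$. We call $e_n$ the *optimal half-length at* $F$ if two conditions hold:

- Some conservative interval satisfies $P_F\{D_n\le(1+\eta)e_n\}\to1$ for every $\eta>0$.
- Every conservative interval satisfies $\limsup_n P_F\{D_n\le(1-\eta)e_n\}<1$ for every $\eta>0$.

These conditions determine $e_n$ up to a factor tending to one. This is the criterion of Romano and Wolf (2000), with the lower bound required along subsequences as well.

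Bahadur and Savage (1956) showed that no useful conservative interval exists when $\mathbf F$ is unrestricted. For the class $\mathbf F_0$ of all distributions on $[0,1]$, Romano and Wolf identified the optimal half-length as $z\sigma(F)/\sqrt n$ and attained it at all $F$ with one interval.

Later work reaches the same benchmark with better intervals or under weaker assumptions. For bounded data, see Austern and Mackey (2022), Martinez-Taboada and Ramdas (2026) and Orabona (2026). The interval of Gaffke (2005) was proved conservative by Vlassis and Thomas (2026) and efficient by Ming et al. (2026). For unbounded data, Derumigny, Girard and Guyonvarch (2025) attain the normal length under a kurtosis bound. Ramdas and Martinez-Taboada (2026), the closest work to ours, attain it under a bound on any absolute central moment of order $p>2$, and their coverage guarantee allows martingale dependence.

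For heavier tails the known results are of a different kind. Catoni (2012), Devroye et al. (2016) and van Parys and Zwart (2026) study worst-case deviations over moment classes, with emphasis on small $\alpha$. Dang et al. (2023) obtain distribution-dependent estimation bounds up to constant factors. Hammouda, Minsker and Ndaoud (2026) ask which classes admit intervals of sub-Gaussian order. We know of no earlier determination of the optimal half-length, at a fixed level and a fixed $F$ in a nonparametric class, when the normal benchmark is out of reach.

To describe the answer, suppose $G\in\mathbf F$ is a contaminated version of $F$, in the sense that $G\ge e^{-\lambda/n}F$ as measures. With probability at least $e^{-\lambda}$, a sample from $G$ contains no contaminated observation. Therefore, any conservative interval satisfies

$$P_F\{\mu(G)\notin I_n\}\le\alpha e^{\lambda}.\tag{1.1}$$

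Collect the possible shifts of the mean in the set

$$S_n(F)=\{(\mu(G)-\mu(F),\lambda):\ \lambda\ge0,\ G\in\mathbf F,\ G\ge e^{-\lambda/n}F\}.$$

Now let $s>0$ and $0<\gamma<1$, and let $S\subset\mathbb R\times[0,\infty)$ contain $(0,0)$. Say that a random variable $C$, independent of $Z$, and a number $a$ are *feasible* for $(s,S,\gamma)$ if

$$P\{|sZ+C-b|>a\}\le\gamma e^{\lambda}\qquad\text{for all }(b,\lambda)\in S.\tag{1.2}$$

Let $A(s,S,\gamma)$ be the infimum of the feasible values of $a$, and put

$$a_n(F)=A\big(\sigma(F)/\sqrt n,\ S_n(F),\ \alpha\big).\tag{1.3}$$

Our main result, Theorems 2.1, 4.1 and 4.2, is the following. *For any class $\mathbf F$, the optimal half-length at every regular point $F$ with $0<\sigma(F)<\infty$ is $a_n(F)$, and one interval attains it at all such points.* Regularity, defined in Section 2, says roughly that $F$ is not on the boundary of the class. No convexity, symmetry or tail condition is imposed on $\mathbf F$ itself. For $\mathbf F_0$, every point is regular and $a_n(F)=z\sigma(F)/\sqrt n+O(1/n)$, so the length bound and the existence theorem of Romano and Wolf are a special case.

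Several ingredients are borrowed. The use of a preliminary confidence band with the Berry–Esseen theorem, and the tilted submodel in the lower bound, come from Romano and Wolf. The set $S_n(F)$ records the contamination bias of Huber (1964), and (1.1) is the Bahadur–Savage argument. Problem (1.2) is a weighted relative of the fixed-length problem for a bounded normal mean [Zeytinoglu and Mintz (1984), Donoho (1994)]. Conditioning on extreme observations before applying a normal approximation appears in Müller (2019). The new step is to show that (1.1) is the only additional obstruction. This requires controlling all sizes of the unobserved tail together, with no asymptotic loss of level.

Section 2 proves the lower bound. Section 3 develops the inequality that controls the unobserved tail, and Section 4 uses it to construct the interval. Section 5 evaluates the optimal half-length for moment classes. Section 6 lists the limitations, and two technical proofs are in the Appendix.

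## 2. A lower bound on length

Let $d$ be the Lévy distance, which metrizes weak convergence and is at most the Kolmogorov distance. For $F\in\mathbf F$, put $\mathbf N(\varepsilon)=\{G\in\mathbf F:d(G,F)\le\varepsilon\}$. The letters $F'$, $G'$ and $H$ denote probability distributions with finite means.

DEFINITION 2.1. A distribution $F\in\mathbf F$ is a *regular point* of $\mathbf F$ if the following hold.

(R1) The mean is bounded on $\mathbf N(\varepsilon)$ for some $\varepsilon>0$.

(R2) For each $\eta\in(0,1)$ there is an $\varepsilon>0$ with this property: if $G\in\mathbf N(\varepsilon)$, $uH\le G$, $0\le u\le\varepsilon$ and $F'\le(1+\varepsilon)F$, then

$$(1-u')F'+u'H\in\mathbf F,\qquad u'=(1-\eta)u.$$

Thus $F$ may be slightly reweighted, and most of any small piece of a nearby member may be added to it, without leaving the class. Every point of $\mathbf F_0$ is plainly regular. Moment classes are treated in Lemma 5.1.

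For another example, let $g$ be positive, nonincreasing and integrable on $(0,\infty)$, and let $\mathbf F$ consist of all $G$ with $G\{|x|>t\}\le g(t)$ for all $t>0$. Then $F$ is regular if $F\{|x|>t\}/g(t)$ has supremum less than one and tends to zero as $t\to\infty$. Indeed, $|\mu|\le\int g$ on the class, and the mixture in (R2) has tail at most

$$(1+\varepsilon)F\{|x|>t\}+\min\{\varepsilon,(1-\eta)g(t)\}.$$

For small $\varepsilon$ this is at most $g(t)$: use the second entry of the minimum for large $t$, and the first otherwise.

THEOREM 2.1. *Let $F$ be a regular point of $\mathbf F$ with $0<\sigma(F)<\infty$. For any conservative interval, randomized or not, and any $\eta_0>0$,*

$$\limsup_{n\to\infty}P_F\{D_n\le(1-\eta_0)a_n(F)\}<1.$$

We first record some properties of problem (1.2). Points with $\gamma e^\lambda\ge1$ impose no constraint there, and we call the other points *active*.

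LEMMA 2.1. (i) *Let $\rho>0$ and $s'\le\rho s$. Suppose that for each active $(b',\lambda)\in S'$ there is a $(b,\lambda)\in S$ with $|b'-\rho b|\le h$. Then $A(s',S',\gamma)\le\rho A(s,S,\gamma)+h$.*

(ii) *If $0\le h\le a$ and $C$ is independent of $Z$, then*

$$\tfrac12P\{|sZ+C-h|>a\}+\tfrac12P\{|sZ+C+h|>a\}\ge P\{|sZ+h|>a\}.$$

(iii) *If $(C,a)$ is feasible, and $(b,\lambda),(b',\lambda')\in S$ satisfy $\gamma(e^\lambda+e^{\lambda'})<1$, then $|b-b'|\le2a$.*

PROOF. For (i), replace $(C,a)$ by $(\rho C+(\rho^2s^2-s'^2)^{1/2}Z',\ \rho a+h)$, where $Z'$ is an independent standard normal variable. For (ii), use

$$1\{|y-h|>a\}+1\{|y+h|>a\}=1\{|y|>a-h\}+1\{|y|>a+h\}$$

and the fact that $P\{|sZ+x|>t\}$ is nondecreasing in $|x|$. In (iii), both points lie within $a$ of $sZ+C$ with positive probability. □

Call $S$ *star-shaped* if $(b,\lambda)\in S$ implies $(\rho b,\rho\lambda)\in S$ for $0\le\rho\le1$. The next lemma, proved in the Appendix, says that a small change of level costs little, uniformly over such problems.

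LEMMA 2.2. *For each $\eta\in(0,1)$ there is a $\kappa>0$, depending only on $\eta$ and $\alpha$, such that*

$$A(s,S,\alpha e^{-\kappa})\le(1+\eta)A(s,S,\alpha e^{\kappa})$$

*for all $s>0$ and all star-shaped $S$.*

Put $K=\log(2/\alpha)$ and $s_n=\sigma(F)/\sqrt n$. Let $T_n=T_n(\varepsilon)$ be the set of pairs

$$\big(u\{\mu(H)-\mu(F)\},\ \lambda\big)$$

with $0\le\lambda\le K$, $0\le u\le1-e^{-\lambda/n}$, and $uH\le G$ for some $G\in\mathbf N(\varepsilon)$. This set is star-shaped because $1-e^{-\lambda/n}$ is concave in $\lambda$.

Let $\varepsilon$ correspond to $\eta$ in (R2), and let $n\ge K/\varepsilon$. Every point of $S_n(F)$ with $\lambda\le K$ then lies in $T_n$. Conversely, if $(b,\lambda)\in T_n$, then $((1-\eta)b,\lambda)\in S_n(F)$. By Lemma 2.1(i),

$$zs_n\le a_n(F)\le A(s_n,T_n,\alpha)\le a_n(F)/(1-\eta).\tag{2.1}$$

The first inequality is the constraint at $(0,0)$. By (R1), $a_n(F)$ is finite for large $n$.

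PROOF OF THEOREM 2.1. Put $d_n=(1-\eta_0)a_n(F)$, and suppose that $P_F\{D_n\le d_n\}\to1$ along a subsequence. All limits below are along it. Fix $\eta\in(0,1)$, and take $\varepsilon$ from (R2) and $\kappa$ from Lemma 2.2.

By truncating, centering and scaling the identity function, choose a bounded $\psi$ with

$$\int\psi\,dF=0,\qquad\int\psi^2\,dF=1,\qquad\sigma_\psi:=\int x\psi\,dF>(1-\eta)\sigma(F).$$

Choose $\tau$ so large that $t=\tau^2/(1+\tau^2)$ satisfies $\sqrt t\,\sigma_\psi\ge(1-\eta)\sigma(F)$. Then choose $L$ with $P\{|Z|\le L/\sqrt{1+\tau^2}\}>e^{-\kappa}$. Let $\hat\mu$ be the midpoint of $I_n$, taken as $0$ if $I_n$ is empty or unbounded. Set

$$\xi_n=n^{-1/2}\sum_{i=1}^n\psi(X_i),\qquad E_n=\{|\xi_n|\le L,\ D_n\le d_n\}.$$

Take any sequence $(b_n,\lambda_n)\in T_n$, with corresponding $u$ and $H$. For fixed real $\theta$ and large $n$, $dF_\theta=(1+\theta\psi/\sqrt n)\,dF$ defines a distribution with $F_\theta\le(1+\varepsilon)F$. By (R2), $G_\theta=(1-u')F_\theta+u'H$ belongs to $\mathbf F$. Moreover, $G_\theta\ge e^{-\lambda_n/n}F_\theta$ and

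$$\mu(G_\theta)=\mu(F)+\theta\sigma_\psi/\sqrt n+(1-\eta)b_n+O(n^{-3/2}).$$

Define the event

$$B_n(\theta)=\big\{|\hat\mu-\mu(F)-\theta\sigma_\psi/\sqrt n-(1-\eta)b_n|>d_n+1/n\big\}.$$

Inequality (1.1), applied to $F_\theta$, gives $P_{F_\theta}\{E_n\cap B_n(\theta)\}\le\alpha e^{\lambda_n}$ for large $n$.

On $E_n$, the likelihood ratio of the sample under $F_\theta$ relative to $F$ is at most $e^{|\theta|L}$. By a Taylor expansion and the law of large numbers, it differs from $e^{\theta\xi_n-\theta^2/2}$ by $o_P(1)$. Hence

$$E_F\big[e^{\theta\xi_n-\theta^2/2};\ E_n\cap B_n(\theta)\big]\le\alpha e^{\lambda_n}+o(1).\tag{2.2}$$

The left side is at most $e^{L^2/2}$ for all $\theta$ and $n$. By dominated convergence, (2.2) remains true after integration over $\theta\sim N(0,\tau^2)$.

The $N(0,\tau^2)$ density times $e^{\theta\xi-\theta^2/2}$ equals the $N(t\xi,t)$ density times $\ell(\xi)=(1+\tau^2)^{-1/2}e^{t\xi^2/2}$. By the central limit theorem,

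$$p_n:=E_F[\ell(\xi_n);E_n]\to P\{|Z|\le L/\sqrt{1+\tau^2}\}>e^{-\kappa}.$$

Let $C_n$ have the distribution of $\hat\mu-\mu(F)-t\xi_n\sigma_\psi/\sqrt n$ under the probability with density $\ell(\xi_n)1_{E_n}/p_n$ relative to $P_F$. This distribution does not depend on $(b_n,\lambda_n)$. The integrated form of (2.2) reads

$$P\big\{|\sqrt{t/n}\,\sigma_\psi Z+C_n-(1-\eta)b_n|>d_n+1/n\big\}\le\{\alpha e^{\lambda_n}+o(1)\}/p_n,$$

with $Z$ independent of $C_n$.

The sequence $(b_n,\lambda_n)$ was arbitrary. So, for large $n$, the left side is at most $\alpha e^{\kappa+\lambda_n}$ at all points of $T_n$ at once. Lemma 2.1(i) gives $A(s_n,T_n,\alpha e^\kappa)\le(d_n+1/n)/(1-\eta)$. By (2.1) and Lemma 2.2,

$$a_n(F)\le\frac{1+\eta}{1-\eta}\,\{(1-\eta_0)a_n(F)+1/n\}.$$

Since $zs_n\le a_n(F)<\infty$, this is false for small $\eta$ and large $n$. □

REMARK 2.1. Integration against a flat normal prior is the device of the Bayesian proof of the convolution theorem; see van der Vaart (1998), Chapter 8. The version above needs no tightness of $\sqrt n\{\hat\mu-\mu(F)\}$. It therefore also covers the case where $a_n(F)$ is of larger order than $n^{-1/2}$.

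REMARK 2.2. Under (R2), condition (R1) excludes only the Bahadur–Savage situation. Suppose $G_j\in\mathbf F$ converge weakly to $F$ and $|\mu(G_j)|\to\infty$. In (R2), take $uH$ to be a small fixed multiple of the restriction of $G_j$ to the complement of a large fixed interval. Then $S_n(F)$ contains unbounded values of $b$ for every $\lambda>0$. By (1.1), every conservative interval is unbounded with $P_F$-probability at least $1-\alpha$.

## 3. Guaranteed coverage with an unobserved tail

Anderson (1967) obtained a conservative interval by taking the means of all distributions in a confidence band. That interval is inefficient, but a band from a small pilot sample is enough to tell us which biases must be guarded against.

Assume $n\ge6$; for smaller $n$ our intervals are the whole line. Put $k=\lfloor\sqrt n\rfloor$, $N=n-k$ and $m=N-1$. Round $X_1,\dots,X_k$ down to multiples of $1/n$, and let $\hat F$ be the empirical distribution of the rounded values. Define

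$$\hat{\mathbf F}=\big\{G\in\mathbf F:\ d(G,\hat F)\le n^{-1}+\{\log(2n/\alpha)/(2k)\}^{1/2}\big\},$$

$$\hat S=\{(0,0)\}\cup\big\{(\mu(G)-\mu(G'),\lambda):\ \lambda\ge0,\ G\in\hat{\mathbf F},\ G'\le e^{\lambda/N}G\big\}.$$

The Kolmogorov distance between a distribution and the empirical distribution of $k$ draws from it exceeds $t$ with probability at most $2e^{-2kt^2}$ [Massart (1990)]. Hence $P_G\{G\notin\hat{\mathbf F}\}\le\alpha/n$ for all $G\in\mathbf F$.

Call $X_{k+1},\dots,X_n$ the main sample, and let $\bar X$ be its mean. Put

$$\hat s^2=\frac{\sum_{i>k}(X_i-\bar X)^2}{m(m-1)},\qquad M=1+\Big\lfloor\max_{i>k}|X_i|\Big\rfloor,\qquad R=\frac{2M}{m-1}.$$

Our intervals have the form $\bar X+C\pm D$. Here $D$ is a function of $\hat F$ and the main sample, and the law of $C$ is a function of $(\hat F,M)$. This pair takes countably many values, so any rule for choosing that law is measurable.

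No external randomization is needed to draw $C$; we use the idea of Elias (1972). Given $\hat F$, the $\nu$ distinct orderings of the rounded pilot values are equally likely. If the observed ordering is the $j$th in lexicographic order, let $C$ be the $(j-\frac12)/\nu$ quantile of its law. Compared with an exact draw, this changes the conditional probability that $C$ falls in any given interval by at most $1/\nu$. Set

$$\alpha'=\alpha-\alpha/n-1/\nu,$$

and report the whole line if $\alpha'\le0$.

To prove that such an interval is conservative, we may therefore fix $G\in\mathbf F$ and condition on a value of $\hat F$ with $G\in\hat{\mathbf F}$ and $\alpha'>0$. We may also treat $C$ as an exact draw. It then suffices to bound the error probability by $\alpha'$. These conventions are in force in all coverage proofs below.

Let $Q$ be the quantile function of $|X_1|$ under $G$. On an enlarged probability space, there are uniform variables $U_i$ such that the pairs $(X_i,U_i)$ are i.i.d. and $|X_i|=Q(U_i)$. Then

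$$\Lambda=-N\log\max_{i>k}U_i$$

is standard exponential. Given $\Lambda=\lambda$, the quantities $M$ and $R$ are constants $M(\lambda)$ and $R(\lambda)$, both nonincreasing in $\lambda$.

Delete from the main sample the observation with the largest $U_i$. Given $\Lambda=\lambda$, the remaining observations $Y_1,\dots,Y_m$ are i.i.d. from $G_\lambda$, the law of $X_i$ given $U_i<e^{-\lambda/N}$. This law is supported in $[-M,M]$. Put

$$b(\lambda)=\mu(G)-\mu(G_\lambda),\qquad s=s(\lambda)=\sigma(G_\lambda)/\sqrt m.$$

Since $G_\lambda\le e^{\lambda/N}G$, we have $(b(\lambda),\lambda)\in\hat S$ for all $\lambda\ge0$.

LEMMA 3.1. *For $0\le\lambda_0\le\lambda$,*

$$|b(\lambda)-b(\lambda_0)|\le\int_{\lambda_0}^{\lambda}R(t)\,dt.\tag{3.1}$$

*Given $\Lambda=\lambda$, we have $|\bar X-\bar Y|\le R$ and, for $x>0$,*

$$P\{|\hat s-s|>R+x\}\le R^2/x^2.\tag{3.2}$$

*If $s>0$, the conditional probability that $\bar Y-\mu(G_\lambda)$ lies in any given interval differs from the same probability for $sZ$ by at most $R/s$.*

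PROOF. Let $g(u)=E[X_i\mid U_i=u]$, so that $|g|\le Q$. With $t=e^{-\lambda/N}$, we have $\mu(G_\lambda)=t^{-1}\int_0^tg$. Thus $b$ is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. Almost everywhere,

$$|b'(\lambda)|=|g(t)-\mu(G_\lambda)|/N\le2M(\lambda)/N\le R(\lambda).$$

This proves (3.1). Also $|\bar X-\bar Y|\le2M/N\le R$.

Let $\tilde s^2=\sum(Y_i-\bar Y)^2/\{m(m-1)\}$. Adding one observation increases the sum of squares by at most $4M^2$, so $|\hat s-\tilde s|\le R$. For $m\ge3$, the variance of the unbiased sample variance is at most the fourth central moment divided by $m$. That moment is at most $4M^2\sigma^2(G_\lambda)$. Hence $E(\tilde s^2-s^2)^2\le R^2s^2$, and so $E(\tilde s-s)^2\le R^2$. Chebyshev's inequality gives (3.2).

Finally, the Berry–Esseen theorem bounds the Kolmogorov distance between the standardized mean and $Z$ by $\frac12E|Y_1-EY_1|^3/\{\sigma^3(G_\lambda)\sqrt m\}$; see Shevtsova (2011) for the constant. This is at most $M/(ms)\le R/(2s)$. An interval has two endpoints. □

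Feasibility in (1.2) bounds the conditional error at $\Lambda=\lambda$ by roughly $\alpha e^\lambda$. That is not enough, since this bound must be integrated against $e^{-\lambda}$. However, by (3.1) the bias can change quickly only where the largest observation is large, and this can be seen in the data. The next lemma shows that lowering the level by a multiple of $R$ pays for the change.

LEMMA 3.2. *Let $v>0$ and $\alpha''>0$. Let $r(\lambda)\ge R(\lambda)/v$ be nonincreasing, and put $\gamma(\lambda)=\alpha''-4r(\lambda)$. Suppose the measurable function $\pi\ge0$ vanishes where $\gamma\le0$, and elsewhere satisfies*

$$\pi(\lambda)\le f_\lambda(b(\lambda))+3r(\lambda).$$

*Suppose also that each $f_\lambda$ is Lipschitz with constant $1/v$, and that $f_\lambda(b)\le\gamma(\lambda)e^{\lambda'}$ for all $(b,\lambda')\in\hat S$. Then*

$$\int_0^\infty\pi(\lambda)e^{-\lambda}\,d\lambda\le\alpha''.$$

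PROOF. Let $\lambda_0=\inf\{\lambda>0:\gamma(\lambda)>0\}$, which we may assume finite. For $\lambda>\lambda_0$, compare $f_\lambda$ at $b(\lambda)$ and at $b(\lambda_0)$. By (3.1),

$$\pi(\lambda)\le\gamma(\lambda)e^{\lambda_0}+\int_{\lambda_0}^\lambda r(t)\,dt+3r(\lambda).$$

By Fubini's theorem,

$$\int_{\lambda_0}^\infty e^{-\lambda}\int_{\lambda_0}^\lambda r(t)\,dt\,d\lambda=\int_{\lambda_0}^\infty e^{-t}r(t)\,dt.$$

Therefore

$$\int_0^\infty\pi(\lambda)e^{-\lambda}\,d\lambda\le\int_{\lambda_0}^\infty e^{\lambda_0-\lambda}\{\gamma(\lambda)+4r(\lambda)\}\,d\lambda=\alpha''.\qquad\square$$

## 4. An optimal construction for a general class

With the notation of Section 3, set

$$v^2=\frac{\sigma^2(\hat F)+1/n}{m},\qquad r=\frac Rv,\qquad\gamma=\alpha'-4r,\qquad\hat\delta=\Big|\frac{\hat s}{v}-1\Big|+r+\sqrt r.$$

If $\gamma>0$, let $J$ be the smallest closed interval containing every $b$ such that $(b,\lambda)\in\hat S$ is active at level $\gamma$. Let $W$ be its length.

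If $W<\infty$, choose, as a function of $(\hat F,M)$, a pair $(C,a)$ that is feasible for $(v,\hat S,\gamma)$ and satisfies

$$a\le A(v,\hat S,\gamma)+1/n,\qquad C\in J.$$

The last requirement costs nothing, since projecting $C$ onto $J$ does not increase $|C-b|$ for any $b\in J$. Define

$$I_n^*=\bar X+C\pm D_n^*,\qquad D_n^*=a+\hat\delta(a+W)+R.\tag{4.1}$$

If $\gamma\le0$, $W=\infty$ or $\hat\delta>1/2$, take $I_n^*=\mathbb R$ and $D_n^*=\infty$ instead.

THEOREM 4.1. *Let $\mathbf F$ be any class of distributions with finite means. Then $P_G\{\mu(G)\in I_n^*\}\ge1-\alpha$ for all $G\in\mathbf F$ and all $n$.*

PROOF. Let $\pi(\lambda)$ be the conditional error probability given $\Lambda=\lambda$. We verify the hypotheses of Lemma 3.2 with $\alpha''=\alpha'$. If $\gamma\le0$ or $W=\infty$, then $\pi(\lambda)=0$, and in the latter case we take $f_\lambda=0$.

Otherwise, put $\delta=|s/v-1|$. By (3.2) with $x=v\sqrt r$,

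$$P\{\hat\delta<\delta\mid\Lambda=\lambda\}\le r.$$

If $\delta>1/2$, an error can occur only when $\hat\delta<\delta$. Thus $\pi(\lambda)\le r$, and again we take $f_\lambda=0$.

Suppose $\delta\le1/2$. Put $a_\delta=a+\delta(a+W)$ and

$$f_\lambda(b)=P\{|sZ+C-b|>a_\delta\}.$$

On the event $\hat\delta\ge\delta$, an error implies

$$|\bar Y-\mu(G_\lambda)+C-b(\lambda)|>a_\delta.$$

Given $\Lambda$, the variable $C$ is independent of the $Y_i$. Since $s\ge v/2$, Lemma 3.1 yields

$$\pi(\lambda)\le r+R/s+f_\lambda(b(\lambda))\le3r+f_\lambda(b(\lambda)).$$

The function $f_\lambda$ has Lipschitz constant at most $\phi(0)/s\le1/v$.

It remains to bound $f_\lambda$ at an active point $(b,\lambda')\in\hat S$. There $|C-b|\le W$, so

$$|sZ+C-b|=\Big|\frac sv(vZ+C-b)+\Big(1-\frac sv\Big)(C-b)\Big|\le(1+\delta)|vZ+C-b|+\delta W.$$

Consequently $f_\lambda(b)\le P\{|vZ+C-b|>a\}\le\gamma e^{\lambda'}$. Lemma 3.2 completes the proof. □

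THEOREM 4.2. *At every regular point $F$ of $\mathbf F$ with $0<\sigma(F)<\infty$,*

$$\limsup_{n\to\infty}D_n^*/a_n(F)\le1\qquad P_F\text{-almost surely}.$$

*Hence $a_n(F)$ is the optimal half-length at $F$.*

PROOF. All statements below hold almost surely. The Glivenko–Cantelli theorem and the strong law give

$$d(\hat F,F)\to0,\qquad v/s_n\to1,\qquad\hat s/s_n\to1.$$

Finite variance gives $M=o(\sqrt n)$, so $R=o(s_n)$. Since $F$ is nondegenerate, the rounded pilot eventually contains two distinct values, and then $\nu\ge k$. Thus $r\to0$, $\hat\delta\to0$ and $\gamma\to\alpha$.

Fix $\eta\in(0,1)$, put $\rho=1+\eta$, and take $\varepsilon$ small enough for both (R1) and (R2). Eventually $\hat{\mathbf F}\subset\mathbf N(\varepsilon)$, and every active point of $\hat S$ has $\lambda\le K$.

Consider such a point $(b,\lambda)$ with $\lambda>0$, arising from $G$ and $G'$. Write $G=(1-u)G'+uH$ with $u=1-e^{-\lambda/N}$. Then

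$$b=(e^{\lambda/N}-1)\{\mu(H)-\mu(G)\}.\tag{4.2}$$

Put $u_1=(e^{\lambda/N}-1)/\rho$. For large $n$, uniformly in $\lambda\le K$, we have $u_1\le1-e^{-\lambda/n}\le u$. So $b_1=u_1\{\mu(H)-\mu(F)\}$ satisfies $(b_1,\lambda)\in T_n$. By (R1),

$$|b-\rho b_1|=O(1/n)\tag{4.3}$$

uniformly. Lemma 2.1(i), Lemma 2.2 and (2.1) now give, for large $n$,

$$A(v,\hat S,\gamma)\le\rho A(s_n,T_n,\gamma)+O(1/n)\le\frac{\rho^2}{1-\eta}\,a_n(F)+O(1/n).\tag{4.4}$$

To bound $W$, put $\rho_0=\log(1/(2\alpha))/(2K)$, which lies in $(0,1)$. If $(b_1,\lambda)\in T_n$, then $(\rho_0b_1,\rho_0\lambda)\in T_n$ and $\alpha e^{\rho_0\lambda}<1/2$. Applying Lemma 2.1(iii) to this point and to $(0,0)$ gives $\rho_0|b_1|\le2A(s_n,T_n,\alpha)$. By (4.3) and (2.1), $W=O(a_n(F))$.

Substitute these bounds in (4.1), and recall that $a_n(F)\ge zs_n$. We obtain

$$\limsup_{n\to\infty}D_n^*/a_n(F)\le(1+\eta)^2/(1-\eta).$$

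Let $\eta$ tend to zero through a sequence. The last assertion follows from Theorems 2.1 and 4.1. □

REMARK 4.1. The coverage proof already counts the event $G\notin\hat{\mathbf F}$ as an error. We may therefore intersect $I_n^*$ with Anderson's interval, the closed convex hull of $\{\mu(G):G\in\hat{\mathbf F}\}$, at no cost in level. The result is bounded whenever Anderson's interval is.

## 5. Some explicit constants

For $p>1$, let $q=p/(p-1)$ and $m_p(G)=\int|x-\mu(G)|^p\,dG$. In this section

$$\mathbf F=\{G:m_p(G)\le B\},\qquad\Delta=B-m_p(F)>0.$$

The following lemma is proved in the Appendix.

LEMMA 5.1. *The point $F$ is regular. Moreover, for each $\eta\in(0,1)$ there is an $\varepsilon>0$ with the following properties.*

(i) *If $G\in\mathbf N(\varepsilon)$, $uH\le G$ and $0\le u\le\varepsilon$, then*

$$|\mu(G)-\mu(F)|\le\eta,\qquad u\int|x-\mu(F)|^p\,dH\le(1+\eta)\Delta.$$

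(ii) *If $0<u\le\varepsilon$ and $H$ is the point mass at either of $\mu(F)\pm\{(1-\eta)\Delta/u\}^{1/p}$, then $(1-u)F+uH\in\mathbf F$.*

Put $\omega_n(\lambda)=\Delta^{1/p}(\lambda/n)^{1/q}$. The lemma and Hölder's inequality show that, for large $n$ and all $\lambda\le K$,

$$|b|\le(1-\eta)\omega_n(\lambda)\ \Longrightarrow\ (b,\lambda)\in S_n(F)\ \Longrightarrow\ |b|\le(1+\eta)\omega_n(\lambda).\tag{5.1}$$

If $p>2$, then $\omega_n(K)=o(n^{-1/2})$, so $a_n(F)\sim z\sigma(F)/\sqrt n$ for nondegenerate $F$. This is the length attained by Ramdas and Martinez-Taboada (2026). For $p\le2$, the unobserved tail matters to first order.

THEOREM 5.1. *Let $p=2$ and $0<\sigma^2=\sigma^2(F)<B$. The optimal half-length at $F$ is $a_*/\sqrt n$, where*

$$a_*=A\big(\sigma,\ \{(b,\lambda):b^2\le(B-\sigma^2)\lambda\},\ \alpha\big).$$

*This constant has the following properties.*

(i) *$a_*=z\sigma$ if and only if*

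$$\frac B{\sigma^2}\le1+\frac{\alpha}{z\phi(z)}.$$

(ii) *If $B/\sigma^2\le1+z\sqrt{2\pi}$, then $a_*=c\sigma$, where $c$ is the unique solution of*

$$\max_{t\ge0}\ \exp\Big(-\frac{\sigma^2t^2}{B-\sigma^2}\Big)P\{|Z+t|>c\}=\alpha.\tag{5.2}$$

(iii) *In all cases, $a_*^2\ge(B-\sigma^2)\log(1/(2\alpha))$.*

PROOF. By (5.1) and Lemma 2.1(i), $\sqrt n\,a_n(F)\to a_*$, so the first assertion follows from Theorem 4.2. Part (iii) follows from Lemma 2.1(iii), applied to the points $(\pm\sqrt{\Delta\lambda},\lambda)$ with $2\alpha e^\lambda<1$.

Put $\beta=\sigma^2/\Delta$ and $h_c(t)=P\{|Z+t|>c\}$. In units of $\sigma$, feasibility of $(C,c)$ means

$$Eh_c(C-t)\le\alpha e^{\beta t^2}\qquad\text{for all real }t.\tag{5.3}$$

For (i), we claim that $a_*=z\sigma$ if and only if $(0,z)$ satisfies (5.3). The constraint at $t=0$ gives $a_*\ge z\sigma$, which proves one direction. Conversely, suppose $(C_j,c_j)$ satisfy (5.3) and $c_j\to z$. Then $h_{c_j}\to h_z$ uniformly, and $h_z(t)$ increases strictly in $|t|$ from $h_z(0)=\alpha$. The constraint at $t=0$ forces $C_j\to0$ in probability. Passing to the limit in (5.3) proves the claim.

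Now

$$h_z(t)=\alpha e^{-t^2/2}E[\cosh(tZ)\mid|Z|>z].$$

Let $y_j=E[Z^{2j}\mid|Z|>z]$. Integration by parts gives $y_1=1+2z\phi(z)/\alpha$ and

$$y_j=(2j-1)y_{j-1}+z^{2j-2}(y_1-1)\le(2j-1)y_1y_{j-1},$$

where we used $z^{2j-2}\le y_{j-1}$. Summing the series for $\cosh$ yields

$$h_z(t)\le\alpha\exp\{t^2z\phi(z)/\alpha\},$$

and the two sides agree to second order at $t=0$. Thus $(0,z)$ satisfies (5.3) exactly when $\beta\ge z\phi(z)/\alpha$. This proves (i).

For (ii), the left side of (5.2) is continuous and strictly decreasing in $c$. It is at least $\alpha$ at $c=z$ and tends to zero. So (5.2) has a unique solution $c\ge z$, and $(0,c)$ satisfies (5.3).

For $t\ge c$ we have $h_c(t)\ge1/2$, and therefore

$$(\log h_c)'(t)\le2\phi(0)\le2\beta z\le2\beta t.$$

The middle inequality is the hypothesis of (ii). Hence the maximum in (5.2) is attained at some $t_*\le c$. By Lemma 2.1(ii), for any $C$ and any $c'<c$,

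$$\tfrac12Eh_{c'}(C-t_*)+\tfrac12Eh_{c'}(C+t_*)>h_c(t_*)=\alpha e^{\beta t_*^2}.$$

So no $c'<c$ is feasible. □

At $\alpha=0.05$, the threshold in (i) is about $1.436$, and (ii) applies up to $B/\sigma^2\approx5.9$. Equation (5.2) gives $c\approx2.12$ when $B=2\sigma^2$ and $c\approx2.88$ when $B=4\sigma^2$, in place of $1.96$.

For $p<2$ the bias dominates the normal fluctuations, and the assumption of finite variance can be dropped.

THEOREM 5.2. *Let $1<p<2$ and $\alpha\le1/3$. At every nondegenerate $F$ with $m_p(F)<B$, the optimal half-length is*

$$e_n=\{B-m_p(F)\}^{1/p}\left(\frac{\log(1/(2\alpha))}{n}\right)^{1-1/p}.$$

*One conservative interval satisfies $D_n/e_n\to1$ almost surely at all such $F$.*

PROOF. For the lower bound, fix $0<\lambda<\log(1/(2\alpha))$ and $\eta\in(0,1)$. By (1.1) and (5.1), for large $n$ any conservative interval contains both points $\mu(F)\pm(1-\eta)\omega_n(\lambda)$ with $P_F$-probability at least $1-2\alpha e^\lambda>0$. By the choice of $\lambda$ and $\eta$, the ratio $(1-\eta)\omega_n(\lambda)/e_n$ can be made as close to one as we wish.

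For the upper bound, we first solve the problem without noise. For $0<\gamma\le1/3$, put

$$a_\gamma=\{\log(1/(2\gamma))\}^{1/q},\qquad g(b)=(1-\gamma e^{|b|^q})_+.$$

Then $g(a_\gamma)=1/2$. Also $g(2a_\gamma)=0$, because $q>2$ and $\log(1/\gamma)\le4\log(1/(2\gamma))$. Let $C_\gamma$ be symmetric, with $P\{C_\gamma>x\}=g(a_\gamma+x)$ for $x\ge0$. Thus $|C_\gamma|\le a_\gamma$. We claim that

$$P\{|C_\gamma-b|>a_\gamma\}\le1-g(b)=\min\{1,\gamma e^{|b|^q}\}\qquad\text{for all }b.\tag{5.4}$$

By symmetry, take $b\ge0$. For $b\ge a_\gamma$ there is equality. For $b<a_\gamma$, the left side is $g(2a_\gamma-b)$. Either this is zero, or convexity of $e^{|b|^q}$ gives $g(b)+g(2a_\gamma-b)\le2g(a_\gamma)=1$. This proves (5.4).

Return to the notation of Section 3. Let $w$ be the smallest number satisfying

$$w\ge\{|B-m_p(\hat F)|+1/n\}^{1/p}n^{-1/q}$$

and $|b|\le w\lambda^{1/q}$ for all $(b,\lambda)\in\hat S$ with $\lambda\le K$. It is finite by (4.2) and Hölder's inequality. Set

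$$v=\frac{w}{qK},\qquad r=\frac1v\max\Big\{R,\ \Big(\frac{15BM^{2-p}}m\Big)^{1/2}\Big\},\qquad\gamma=\alpha'-e^{-N}-4r.$$

Report $\bar X+wC_\gamma\pm wa_\gamma$ if $\gamma\ge\alpha/2$, and the whole line otherwise.

We check coverage. When $\gamma\ge\alpha/2$, the function

$$f_\lambda(b)=\min\{1,\gamma e^{|b/w|^q}\}$$

has Lipschitz constant at most $qK^{1/p}/w\le1/v$. It is at most $\gamma e^{\lambda'}$ at each $(b,\lambda')\in\hat S$. When $\gamma<\alpha/2$, take $f_\lambda=0$.

For $\lambda\le N$ we have $G_\lambda\le eG$, and hence

$$ms^2=\tfrac12E(Y_1-Y_2)^2\le\tfrac12(2M)^{2-p}e^22^pB\le15BM^{2-p}.$$

By (5.4), the conditional error probability given $\Lambda=\lambda\le N$ is therefore at most

$$E[f_\lambda(\mu(G)-\bar X)\mid\Lambda=\lambda]\le f_\lambda(b(\lambda))+(s+R)/v\le f_\lambda(b(\lambda))+2r.$$

Apply Lemma 3.2 with $\alpha''=\alpha'-e^{-N}$ to the errors made on $\{\Lambda\le N\}$. (If $\alpha''\le0$, there are no errors.) Adding $P\{\Lambda>N\}=e^{-N}$ shows that the interval is conservative.

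Finally, under $F$, the following hold almost surely. The strong law gives $m_p(\hat F)\to m_p(F)$, and eventually $\hat{\mathbf F}\subset\mathbf N(\varepsilon)$ for each $\varepsilon>0$. By (4.2), Lemma 5.1(i) and Hölder's inequality, every point of $\hat S$ with $\lambda\le K$ then satisfies

$$|b|\le e^{K/N}\{(1+\eta)\Delta^{1/p}+\eta\}(\lambda/N)^{1/q}.$$

Hence $n^{1/q}w\to\Delta^{1/p}$. The finite $p$th moment gives $M=o(n^{1/p})$, so $r\to0$. Also $\nu\to\infty$, as in Theorem 4.2. Thus $\gamma\to\alpha$ and $wa_\gamma/e_n\to1$. □

REMARK 5.1. Romano and Wolf proved that an efficient interval over $\mathbf F_0$ is asymptotically centered at the sample mean. This conclusion fails in Theorem 5.2. The sample mean is $\mu(F)+o_P(n^{-1/q})$ by the Marcinkiewicz–Zygmund law. By (1.1) and (5.1), a conservative interval must contain $\mu(F)+(1-\eta)\omega_n(\lambda)$ with probability bounded away from zero, for each $\lambda<\log(1/\alpha)$. An interval centered at the sample mean therefore needs $\log(1/\alpha)$ in place of $\log(1/(2\alpha))$. The random shift $C$ in (1.2) cannot be omitted.

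## 6. Conclusions and open problems

At a regular point with finite positive variance, the optimal length of a conservative interval depends on only two things: the variance, and the bias that contamination of mass $O(1/n)$ can produce within the class. Formula (1.3) combines them, and one interval attains the result at all such points.

The construction is an existence result. It requires solving (1.2), it depends on the order of the sample, and we make no claim about its length at moderate $n$. A practical version under a variance bound would be useful. Our criterion concerns length with probability tending to one, and expected length may lead to a different constant. We have also not determined the optimal length at nonregular points, or at infinite-variance points outside the setting of Theorem 5.2. There, single observations can affect the sample mean on the scale of the interval, and a Poisson component may have to be added to (1.2).

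## APPENDIX

PROOF OF LEMMA 2.2. Put $\rho=1+\eta$. Choose $0<\lambda_1\le\eta^2/32$ with $\alpha_1:=\alpha e^{2\lambda_1}<1/2$. Let $0<\kappa\le\lambda_1$, and let $(C,a)$ be feasible for $(s,S,\alpha e^\kappa)$. We mix two rules of half-length $\rho a$.

The first rule uses the shift $C_1=\rho C+s(\rho^2-1)^{1/2}Z'$, with $Z'$ an independent standard normal variable. Since $S$ is star-shaped, its error probability at $(b,\lambda)\in S$ is

$$P\{|sZ+C-b/\rho|>a\}\le\alpha e^{\kappa+\lambda/\rho}.$$

The second rule uses a constant shift. Let $[c-h,c+h]$ be the smallest closed interval containing all $b$ with $(b,\lambda)\in S$ for some $\lambda\le\lambda_1$. Lemma 2.1(iii) gives $h\le a$. By continuity in $b$, the rule $(C,a)$ has error probability at most $\alpha_1$ at both endpoints. Lemma 2.1(ii) then gives

$$P\{|sZ+h|>a\}\le\alpha_1<1/2.$$

In particular, $a\ge s/2$. For $t,x\ge0$ we have $\Phi(-t-x)\le e^{-x^2/2}\Phi(-t)$. Apply this with $t=(a\pm h)/s$ and $x=\eta a/s\ge\eta/2$ to get

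$$P\{|sZ+h|>\rho a\}\le\alpha_1e^{-\eta^2/8}\le\alpha e^{-\eta^2/16}.$$

So the shift $c$ has error probability at most $\alpha e^{-\eta^2/16}$ at each point of $S$ with $\lambda\le\lambda_1$.

Use the second rule with probability $\omega$, and the first otherwise. The error probability at $(b,\lambda)$, divided by $\alpha e^\lambda$, is at most

$$(1-\omega)e^\kappa+\omega e^{-\eta^2/16}\quad\text{if }\lambda\le\lambda_1,\qquad e^{\kappa-\lambda_1\eta/\rho}+\omega/\alpha\quad\text{if }\lambda>\lambda_1.$$

Choose $\omega>0$ so that both expressions are less than one at $\kappa=0$. Then choose $\kappa>0$ so small that both are at most $e^{-\kappa}$. These choices depend only on $\eta$ and $\alpha$. □

PROOF OF LEMMA 5.1. Write $\mu=\mu(F)$. For (i), consider any sequences with $G_j\in\mathbf F$, $d(G_j,F)\to0$, $u_jH_j\le G_j$ and $u_j\to0$. By Markov's inequality, $G_j$ gives mass at least $1/2$ to the points within $(2B)^{1/p}$ of its mean. Tightness then shows that the means are bounded. So $\int|x|^p\,dG_j$ is bounded, and uniform integrability gives $\mu(G_j)\to\mu$.

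The measures $G_j-u_jH_j$ also converge weakly to $F$. By Fatou's lemma,

$$\liminf_j\int|x-\mu(G_j)|^p\,d(G_j-u_jH_j)\ge m_p(F).$$

Subtracting from $m_p(G_j)\le B$ gives $\limsup_ju_j\int|x-\mu(G_j)|^p\,dH_j\le\Delta$. By Minkowski's inequality, the center $\mu(G_j)$ may be replaced by $\mu$. Since the sequences were arbitrary, this proves (i), and with it (R1).

For any distribution $G^*$, Minkowski's inequality also gives

$$m_p(G^*)^{1/p}\le\Big(\int|x-\mu|^p\,dG^*\Big)^{1/p}+|\mu(G^*)-\mu|.\tag{A.1}$$

For the mixture in (ii), the integral is at most $B-\eta\Delta$ and the last term is $O(u^{1/q})$. This proves (ii).

For the mixture $G^*$ in (R2), part (i) bounds the integral in (A.1) by

$$(1+\varepsilon)m_p(F)+(1-\eta^2)\Delta=B-\eta^2\Delta+\varepsilon m_p(F).$$

By Hölder's inequality and (i), $u|\mu(H)-\mu|=O(\varepsilon^{1/q})$. The measure $(1+\varepsilon)F-F'$ is nonnegative, has mass $\varepsilon$, and is at most $(1+\varepsilon)F$. Hölder's inequality therefore also gives $|\mu(F')-\mu|=O(\varepsilon^{1/q})$. So the last term of (A.1) is $O(\varepsilon^{1/q})$, and $m_p(G^*)\le B$ for small $\varepsilon$. This proves (R2). □

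## REFERENCES

ANDERSON, T. W. (1967). Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. ISI* **43** 249–251.

AUSTERN, M. and MACKEY, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

CATONI, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 1148–1185.

DANG, T., LEE, J. C. H., SONG, M. and VALIANT, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.

DERUMIGNY, A., GIRARD, L. and GUYONVARCH, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

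DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

ELIAS, P. (1972). The efficient construction of an unbiased random sequence. *Ann. Math. Statist.* **43** 865–870.

GAFFKE, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* **14** 451–467.

HAMMOUDA, I., MINSKER, S. and NDAOUD, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

MARTINEZ-TABOADA, D. and RAMDAS, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

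MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

MING, J., RAMDAS, A., SHEN, Y., WANG, R. and WAUDBY-SMITH, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

MÜLLER, U. K. (2019). Refining the central limit theorem approximation via extreme value theory. *Statist. Probab. Lett.* **155** 108564.

ORABONA, F. (2026). Leave-one-out testing by betting. arXiv:2612.40567.

RAMDAS, A. and MARTINEZ-TABOADA, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

ROMANO, J. P. and WOLF, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* **28** 756–778.

SHEVTSOVA, I. (2011). On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554.

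VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

VAN PARYS, B. P. G. and ZWART, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

VLASSIS, N. and THOMAS, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

ZEYTINOGLU, M. and MINTZ, M. (1984). Optimal fixed size confidence procedures for a restricted parameter space. *Ann. Statist.* **12** 945–957.
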